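\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\F}{{\mathbb F}}

\title{\textbf{A Square Root Barrier for Bicausal Couplings of Markov Chains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If a Markov kernel contracts total variation in one step, then two copies of the chain can be made to meet, without looking into the future, in an expected time that does not depend on the number of states $n$.
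We ask what remains of this when contraction takes $k$ steps, with $k$ fixed.
We exhibit symmetric chains that mix in two steps and on which every bicausal coupling needs expected time $\sqrt n$, and we prove that this is the worst case in two settings.
Every chain whose two step contraction coefficient is bounded away from one has a Markovian coupling that meets in time $O(\sqrt n)$.
For every fixed $k$, reversible chains whose $k$ step contraction coefficient tends to zero have one that meets in time $n^{1/2+o(1)}$.
For arbitrary chains with $k$ step coefficient at most $1/2$ we obtain the weaker bound $O_k(n^{1-1/(6\sqrt k)})$.
Finally, the same examples show that the optimal coupling time is the best general constant in the bicausal transport-entropy inequality, even among chains whose classic constant is bounded.
\end{abstract}

\section{Introduction}

Let $S$ be a set with $n\ge2$ elements, and let $P$ be an irreducible and aperiodic transition kernel on $S$.
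For $x,x'\in S$ write $U(x,x')$ for the set of probability distributions on $S\times S$ with marginals $P(x,\cdot)$ and $P(x',\cdot)$.
A coupling $(X_t,X_t')_{t\ge0}$ of two copies of the chain is bicausal if, given the past of both copies up to time $t$, the law of $(X_{t+1},X_{t+1}')$ belongs to $U(X_t,X_t')$.
It is Markovian if this law is a function of $(X_t,X_t')$.
We denote by $W(x,x')$ the least value of
\[
\E\left[\sum_{t=0}^\infty I\{X_t\ne X_t'\}\right]
\]
over all couplings started from $(x,x')$, and by $W_{bc}(x,x')$ its least value over the bicausal ones.
The maximal coupling of~\cite{griffeath1975} and~\cite{pitman1976} gives
\begin{equation}\label{eqn:W}
W(x,x')=\sum_{t=0}^\infty\|P^t(x,\cdot)-P^t(x',\cdot)\|_{TV},
\end{equation}
where the total variation distance takes values in $[0,1]$.

The cost $W_{bc}$ is the smallest expected meeting time of a bicausal coupling.
It was studied through dynamic programming by~\cite{moulos20}, whose Theorem 1 shows that it is attained by a Markovian coupling and that
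\begin{equation}\label{eqn:bellman}
W_{bc}(x,x')=I\{x\ne x'\}+\min_{a\in U(x,x')}\sum_{y,y'}a(y,y')W_{bc}(y,y').
\end{equation}
With $\delta(P)=\max_{x,x'}\|P(x,\cdot)-P(x',\cdot)\|_{TV}$ denoting the contraction coefficient, Lemma 3 of that work is the estimate
\begin{equation}\label{eqn:one-step}
\|W_{bc}\|_\infty\le\frac1{1-\delta(P)}.
\end{equation}
This says nothing as soon as two rows of $P$ have disjoint supports.
The classic cost has no such weakness. The terms of~\eqref{eqn:W} are nonincreasing and $\delta$ is submultiplicative, so for every $k\ge1$
\begin{equation}\label{eqn:W-delta}
1+k\delta(P^k)\le\|W\|_\infty\le\frac{k}{1-\delta(P^k)}.
\end{equation}
For the bicausal cost, running the two copies independently gives only
\begin{equation}\label{eqn:trivial}
\|W_{bc}\|_\infty\le\frac{kn}{(1-\delta(P^k))^2}.
\end{equation}

In this paper we ask how far~\eqref{eqn:one-step} extends to a fixed $k\ge2$, that is, which power of $n$ is really needed in~\eqref{eqn:trivial}. We obtain the following answers.
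\begin{enumerate}
\item There are symmetric kernels with $\delta(P^2)\le2/\sqrt n$ and $\|W_{bc}\|_\infty=\sqrt n+1$ (Theorem~\ref{thm:example}).
\item Every kernel satisfies $\|W_{bc}\|_\infty\le128\sqrt n/(1-\delta(P^2))^5$ (Theorem~\ref{thm:two}).
\item For every fixed $k$, reversible kernels with $\delta(P^k)\to0$ satisfy $\|W_{bc}\|_\infty\le n^{1/2+o(1)}$ (Theorem~\ref{thm:reversible}). Hence in this class the worst case exponent is exactly $1/2$, for every $k\ge2$. This is our main result.
\item Every kernel with $\delta(P^k)\le1/2$ satisfies $\|W_{bc}\|_\infty\le C_k\,n^{1-1/(6\sqrt k)}$ (Theorem~\ref{thm:general}).
\end{enumerate}
We do not know whether the exponent in the last statement can be lowered to $1/2$.
The constants in the last two statements come from Ramsey type arguments and are very large, and we make no claim when $k$ grows with $n$.
In~\autoref{sec:concentration} we use the same examples to locate the limit of the concentration inequality that~\cite{moulos20} states in terms of $\|W_{bc}\|_\infty$.

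\paragraph{Motivation}

Most couplings that are used to bound mixing times are Markovian, and $\|W_{bc}\|_\infty$ is the best expected meeting time that they can certify.
It is well known that this can be far from the truth.
The closest earlier result that we know is that of~\cite{kumar01}, who show that on certain graphs all such couplings of the rapidly mixing Jerrum--Sinclair chain take time exponential in the size of the graph.
\cite{burdzy00} study when Markovian couplings attain the spectral gap, \cite{connor08} find the optimal one on the hypercube, and~\cite{bourabee26} prove that they miss the optimal rate for kinetic Langevin diffusions.
Those works do not address how large the loss can be over all chains with a given number of states and a given mixing time.
For chains that mix in a bounded number of steps we are not aware of an earlier general bound that improves on the power of $n$ in~\eqref{eqn:trivial}.

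Our example is elementary, and the work lies in showing that nothing is worse.
The greedy Wasserstein coupling behind~\eqref{eqn:one-step} cannot do this, since for any $\varepsilon>0$ it needs time $n^{1-\varepsilon}$ on some of the chains in our main result (Example~\ref{ex:greedy}).
Instead we take two paths conditioned to share their endpoint, and turn them into a Markovian coupling.
The price is $\sqrt n$ whenever the two paths are equally informative about each other at every step.
For a reversible chain the two paths join into a single stationary one, and a Ramsey type lemma shows that this symmetry occurs with a probability that does not depend on $n$.

\section{Markovian Couplings from Conditioned Paths}\label{sec:weights}

Let $M_k(x,x')$ be the largest probability of $X_k=X_k'$ under a bicausal coupling started from $(x,x')$.
Repeating the best $k$ step attempt until it succeeds shows that
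\begin{equation}\label{eqn:restart}
\|W_{bc}\|_\infty\le\frac{k}{\min_{x,x'}M_k(x,x')}.
\end{equation}
An attempt may begin with $j$ independent steps, so
\begin{equation}\label{eqn:warm}
M_{j+k}(x,x')\ge\sum_{y,y'}P^j(x,y)P^j(x',y')M_k(y,y').
\end{equation}
For every $x,x'$ there is a probability distribution $m$ such that both $P^j(x,\cdot)$ and $P^j(x',\cdot)$ dominate $(1-\delta(P^j))m$. For this $m$
\begin{equation}\label{eqn:common}
M_{j+k}(x,x')\ge(1-\delta(P^j))^2M_k(m),\qquad\text{where}\quad M_k(m)=\sum_{y,y'}m(y)m(y')M_k(y,y').
\end{equation}
Since $M_0(m)\ge1/n$, this proves~\eqref{eqn:trivial}.
We will also use that a nonnegative measure whose marginals are at most $P(x,\cdot)$ and $P(x',\cdot)$ is dominated by an element of $U(x,x')$, obtained by coupling the leftover masses in any way.

Fix $k\ge1$ and a probability distribution $m$ on $S$.
Let $\mu$ be the law of the path $(X_0,\ldots,X_k)$ when $X_0\sim m$, and let $\rho=mP^k$.
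Draw $Z\sim\rho$, and given $Z$ draw independent paths $\bX^1,\ldots,\bX^N$ from $\mu(\cdot\mid X_k=Z)$.
We call them conditioned copies. Each of them has law $\mu$.
All sums over $z$ below run over the support of $\rho$.
For $0\le s,t\le k$ define
\[
K_{s,t}(x,x')=\sum_z\frac{P^{k-s}(x,z)P^{k-t}(x',z)}{\rho(z)}.
\]
When the arguments are omitted they are $(X_s^1,X_t^2)$, and then $K_{s,t}>0$ almost surely.
The weight of the pair $(\bX^1,\bX^2)$ is
\begin{equation}\label{eqn:R}
R=\frac{\prod_{t=1}^{k-1}K_{t,t}}{\prod_{t=1}^k\max\{K_{t,t-1},K_{t-1,t}\}}.
\end{equation}

\begin{lemma}\label{lem:weight}
For all $A,A'\subseteq S$,
\[
\sum_{x\in A,\,x'\in A'}m(x)m(x')M_k(x,x')\ge\E\left[R\cdot I\{X_0^1\in A,\ X_0^2\in A'\}\right].
\]
\begin{proof}
For $1\le t\le k$ set, with the convention $0/0=0$,
\[
a_t(y,y'\mid x,x')=\frac{P(x,y)P(x',y')K_{t,t}(y,y')}{\max\{K_{t,t-1}(y,x'),K_{t-1,t}(x,y')\}}.
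\]
Because $\sum_{y'}P(x',y')K_{t,t}(y,y')=K_{t,t-1}(y,x')$, the first marginal of $a_t$ is at most $P(x,\cdot)$. In the same way the second is at most $P(x',\cdot)$.
Consider the bicausal coupling that starts from $m\otimes m$ and at step $t$ uses an element of $U(x,x')$ which dominates $a_t$.
It gives a pair of paths $(\omega,\omega')$ with a common endpoint probability at least $\mu(\omega)\mu(\omega')K_{k,k}R$.
Now $K_{k,k}=1/\rho(\omega_k)$, so $\mu(\omega)\mu(\omega')K_{k,k}=\Pr(\bX^1=\omega,\bX^2=\omega')$.
Summing over the pairs that start in $A\times A'$ gives the claim.
\end{proof}
\end{lemma}

To estimate $R$ we need pointwise versions of the basic information inequalities.
For $s\in\{-1,0,\ldots,k\}^N$ let $X_s$ be the collection of all $X_t^i$ with $0\le t\le s_i$.
Put $h_t^i(z)=P^{k-t}(X_t^i,z)/\rho(z)$ and $h_{-1}^i=1$.
By the Markov property, $(Z,X_s)$ has density $\prod_ih_{s_i}^i(z)$ with respect to $\rho\otimes\mu^{\otimes N}$.
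Hence $X_s$ has density $K(s)=\sum_z\rho(z)\prod_ih_{s_i}^i(z)$ with respect to $\mu^{\otimes N}$, and the information that it carries about the realized endpoint is
\begin{equation}\label{eqn:f}
f(s)=\log\frac{\Pr(Z=z\mid X_s)}{\rho(z)}\bigg|_{z=Z}=\sum_{i=1}^N\log h_{s_i}^i(Z)-\log K(s).
\end{equation}
For $N=2$ and $s_1,s_2\ge0$ we have $K(s)=K_{s_1,s_2}$.
The symbols $\le,\vee,\wedge$ act on vectors coordinatewise.

\begin{lemma}\label{lem:information}\hfill
\begin{enumerate}
\item $\E[1/\rho(Z)]\le n$.
\item If $s\le s'$, then $\E\,e^{f(s)-f(s')}\le1$.
\item For all $s,s'$,
\[
\E\,e^{f(s\vee s')+f(s\wedge s')-f(s)-f(s')}=\E\left[\frac{K(s)K(s')}{K(s\vee s')K(s\wedge s')}\right]\le1.
\]
\end{enumerate}
\begin{proof}
The expectation in part 1 is the size of the support of $\rho$.
In part 2 the conditional expectation given $X_{s'}$ is at most $\sum_z\Pr(Z=z\mid X_s)=1$.
The equality in part 3 follows from~\eqref{eqn:f}.
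As $K(s\vee s')$ is the density of $X_{s\vee s'}$, the expectation is at most the integral of $K(s)K(s')/K(s\wedge s')$ over $\{K(s\wedge s')>0\}$ with respect to $\mu^{\otimes N}$.
Under $\mu^{\otimes N}$ the collections $X_s$ and $X_{s'}$ are independent given $X_{s\wedge s'}$, because they extend disjoint sets of paths, and both $K(s)$ and $K(s')$ have conditional mean $K(s\wedge s')$.
So the integral equals that of $K(s\wedge s')$, which is one.
\end{proof}
\end{lemma}

\section{Markov Chains that Contract in Two Steps}\label{sec:two}

Our lower bounds come from the random walk on the affine part of the polarity graph of~\cite{erdos66}.
Linear algebra over finite fields obstructs adapted couplings in a similar way in Tsirelson's example of a nonstandard filtration, see~\cite{ceillier14}.

\begin{example}\label{ex:polarity}
Let $q\ge4$ be a power of two and $S=\F_q^2$, so that $n=q^2$.
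Let $P_1((a,b),\cdot)$ be the uniform distribution on the line $\{(c,ac-b):c\in\F_q\}$, let $P_0$ be the kernel whose rows are uniform on $S$, and put
\[
P_\theta=\theta P_1+(1-\theta)P_0,\qquad\theta\in[0,1].
\]
We call two distinct states parallel if they have the same first coordinate, and crossing otherwise.
The lines of parallel states are disjoint, and those of crossing states share exactly one point.
Thus the overlap $\sum_y\min\{P_\theta(x,y),P_\theta(x',y)\}$ is $1-\theta$ for a parallel pair, and for a crossing pair it is
\[
\kappa=1-\theta+\theta/q.
\]
\end{example}

\begin{theorem}\label{thm:example}
The kernel $P_\theta$ is symmetric, irreducible and aperiodic, and
\[
\delta(P_\theta^2)\le\frac2q,\qquad\|W\|_\infty\le\frac{1+\theta}{1-2/q},\qquad\|W_{bc}\|_\infty=\frac{1+\theta/q}{\kappa}.
\]
In particular $\|W_{bc}\|_\infty=\sqrt n+1$ when $\theta=1$.
\begin{proof}
The relation $b+d=ac$ between $(a,b)$ and $(c,d)$ is symmetric, hence so is $P_\theta$.
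Two steps of $P_1$ lead from $(a,b)$ to $(a',b+c(a'-a))$, with $c,a'$ independent and uniform.
This distribution agrees with the uniform one outside the set $\{a'=a\}$, which has mass $1/q$.
Since $P_\theta^2=\theta^2P_1^2+(1-\theta^2)P_0$, every row of $P_\theta^2$ is within $1/q$ of uniform.
This gives $\delta(P_\theta^2)\le2/q<1$, and with it irreducibility and aperiodicity.
The bound on $W$ follows from~\eqref{eqn:W}, submultiplicativity, and $\delta(P_\theta)\le\theta$.

Under any bicausal coupling two distinct states merge in the next step with conditional probability at most $\kappa$, so $W_{bc}\ge1/\kappa$ off the diagonal.
From a crossing pair we can do the following.
With probability $1-\theta$ send both copies to the same uniform state.
Otherwise match the common point of the two lines with itself, and match the remaining $q-1$ points by a derangement of their first coordinates.
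The copies merge with probability $\kappa$ and otherwise form a crossing pair again, so $W_{bc}=1/\kappa$ on crossing pairs.
From a parallel pair the copies stay apart with probability at least $\theta$, and a derangement shows that we can merge them with probability $1-\theta$ and otherwise make them crossing.
By~\eqref{eqn:bellman} the cost of a parallel pair is $1+\theta/\kappa=(1+\theta/q)/\kappa$.
\end{proof}
\end{theorem}

Next we show that among chains that contract in two steps this example is the worst one, up to a constant factor.

\begin{theorem}\label{thm:two}
If $\alpha=1-\delta(P^2)>0$, then $\|W_{bc}\|_\infty\le128\sqrt n/\alpha^5$.
\begin{proof}
By~\eqref{eqn:restart} and~\eqref{eqn:common} it is enough to prove that $M_2(m)\ge\alpha^3/(32\sqrt n)$ for every $m$.
Let $\rho=mP^2$.
Call a path $(x,y,z)$ good if $P^2(x,z)\le2\rho(z)/\alpha$, heavy if $P(y,z)\ge n^{-1/2}$, and light if it is not heavy.
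For each $x$ the set of $z$ that violate the first condition has $\rho$-mass at most $\alpha/2$, while $\|P^2(x,\cdot)-\rho\|_{TV}\le1-\alpha$.
So a path drawn from $\mu$ is good with probability at least $\alpha/2$.

Suppose first that it is light with probability at least $\alpha/4$.
Let $\ell(y,z)=P(y,z)I\{P(y,z)<n^{-1/2}\}$.
Then $M_1(y,y')\ge\sum_z\min\{\ell(y,z),\ell(y',z)\}\ge\sqrt n\sum_z\ell(y,z)\ell(y',z)$.
An independent first step and the Cauchy--Schwarz inequality give
\[
M_2(m)\ge\sqrt n\sum_z\Big(\sum_y(mP)(y)\ell(y,z)\Big)^2\ge\frac{\alpha^2}{16\sqrt n}.
\]

Otherwise the path is both good and heavy with probability at least $\alpha/4$.
Let $w(x,y,z)$ equal $P(x,y)P(y,z)$ on such paths and zero elsewhere, and put
\[
a(y,y'\mid x,x')=\frac\alpha2\sum_z\frac{w(x,y,z)w(x',y',z)}{\rho(z)}.
\]
Goodness gives $\sum_{y'}w(x',y',z)\le2\rho(z)/\alpha$, so the first marginal of $a$ is at most $P(x,\cdot)$. Likewise the second is at most $P(x',\cdot)$.
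Heaviness gives $M_1(y,y')\ge n^{-1/2}$ on the support of $a$. Therefore
\[
M_2(m)\ge\frac{\alpha}{2\sqrt n}\sum_z\frac{\big(\sum_{x,y}m(x)w(x,y,z)\big)^2}{\rho(z)}\ge\frac{\alpha}{2\sqrt n}\left(\frac\alpha4\right)^2.\qedhere
\]
\end{proof}
\end{theorem}

In terms of the classic cost, the two theorems reveal a transition at $\|W\|_\infty=2$.

\begin{corollary}
Let $B(n,w)$ be the supremum of $\|W_{bc}\|_\infty$ over kernels on at most $n$ states with $\|W\|_\infty\le w$. Then
\[
\sup_nB(n,w)=\frac1{2-w}\quad\text{for }1\le w<2,\qquad B(n,w)=\Theta_w(\sqrt n)\quad\text{for }2\le w<3.
\]
\begin{proof}
By~\eqref{eqn:W-delta} we have $\delta(P)\le w-1$ and $\delta(P^2)\le(w-1)/2$, so the upper bounds follow from~\eqref{eqn:one-step} and Theorem~\ref{thm:two}.
For the lower bounds use $P_0$ when $w=1$.
When $1<w<2$ use Theorem~\ref{thm:example} with $\theta<w-1$, and let $q\to\infty$ and then $\theta\uparrow w-1$.
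When $w\ge2$ take $\theta=1-4/q$ with $\sqrt n/2<q\le\sqrt n$, which gives $\|W\|_\infty\le2$ and $\|W_{bc}\|_\infty\ge q/5$.
\end{proof}
\end{corollary}

\section{The Square Root Law for Reversible Markov Chains}\label{sec:reversible}

One might expect that chains which take more steps to mix can be made harder to couple, with an exponent that approaches one as $k$ grows.
For the Wasserstein coupling, which merges the two copies with the largest possible probability at each step and otherwise moves them independently, this is what happens.

\begin{example}\label{ex:greedy}
Fix $\beta\in(0,1/2)$, and let $P$ consist of $\lfloor\beta\log_4n\rfloor$ steps of the lazy simple random walk on a $3$-regular expander with $n$ vertices.
Then $P$ is symmetric and its nontrivial eigenvalues are $O(n^{-c})$ for some $c>0$, so $\delta(P^k)\to0$ for any fixed $k>1/(2c)$.
Each row has at most $n^\beta$ nonzero entries, so the rows of two independent uniform states overlap with probability at most $n^{2\beta-1}$.
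Until the rows overlap, the Wasserstein coupling moves the copies independently.
From independent uniform states it therefore needs expected time $\Omega(n^{1-2\beta})$.
\end{example}

The optimal coupling behaves differently. To prove this we need to know that a rule which colors the windows of a trajectory must repeat itself with a probability that does not depend on $n$.
For independent sequences this is due to~\cite{alon14}, and the reduction of the window length goes back to~\cite{linial92} and~\cite{naor91}.
We adapt those arguments to reversible chains.

\begin{lemma}\label{lem:ramsey}
For all positive integers $r,c,L$ there is $\gamma=\gamma(r,c,L)\in(0,1)$ with the following property.
Let $(Y_t)_{t\ge0}$ be a stationary reversible chain on a finite set $S$ whose eigenvalues are all at least $-\gamma$, and let $\chi:S^r\to\{1,\ldots,c\}$.
Then with probability at least $\gamma$ the windows $B_j=(Y_j,\ldots,Y_{j+r-1})$ satisfy $\chi(B_0)=\cdots=\chi(B_L)$.
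\begin{proof}
We first treat $L=1$, by induction on $r$.
For $r=1$ let $p_i$ be the stationary mass of color $i$.
The spectral decomposition gives
\[
\Pr(\chi(Y_0)=\chi(Y_1))\ge\sum_i\left(p_i^2-\gamma p_i(1-p_i)\right)\ge1/c-\gamma,
\]
so $\gamma=1/(2c)$ works.

For $r\ge2$ put $\gamma'=\gamma(r-1,2^c,1)$ and $\tau=\gamma'/(2c)$.
For $b\in S^{r-1}$ let $\chi'(b)$ be the set of colors that the window $(b,y)$ takes with probability at least $\tau$, when $y$ is one step of the chain from the last entry of $b$.
By induction $\chi'(Y_0,\ldots,Y_{r-2})=\chi'(Y_1,\ldots,Y_{r-1})$ with probability at least $\gamma'$.
Also $\chi(B_0)\notin\chi'(Y_0,\ldots,Y_{r-2})$ with probability at most $c\tau=\gamma'/2$.
Hence $\chi(B_0)\in\chi'(Y_1,\ldots,Y_{r-1})$ with probability at least $\gamma'/2$.
Given such a $B_0$, we have $\chi(B_1)=\chi(B_0)$ with probability at least $\tau$. So $\gamma=\tau\gamma'/2$ works.

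For general $L$ put $\tau=\gamma(r,c(L+1),1)/2$.
The windows form a Markov chain. Let
\[
u_j(b)=\Pr(\chi(B_0)=\cdots=\chi(B_j)\mid B_0=b),\qquad\ell(b)=\max\{0\le j\le L:u_j(b)\ge\tau^j\}.
\]
By the case $L=1$, the pair $(\chi,\ell)$ takes the same value on $B_0$ and $B_1$ with probability at least $2\tau$.
If $\ell(b)=j<L$, then
\[
\tau^j\Pr(\chi(B_1)=\chi(b),\ \ell(B_1)=j\mid B_0=b)\le u_{j+1}(b)<\tau^{j+1}.
\]
So such windows $b$ contribute at most $\tau$ to that probability, and $\Pr(\ell(B_0)=L)\ge\tau$.
Thus $\gamma=\tau^{L+1}$ works.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:reversible}
For every integer $k\ge2$ and every $\varepsilon>0$ there are $\eta>0$ and $C<\infty$ such that every reversible kernel on $n$ states with $\delta(P^k)\le\eta$ satisfies
\[
\|W_{bc}\|_\infty\le Cn^{1/2+\varepsilon}.
\]
For no choice of $k\ge2$, $\eta>0$ and $C$ does such a bound hold with an exponent below $1/2$.
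\begin{proof}
The last sentence follows from Theorem~\ref{thm:example} with $\theta=1$.
For the upper bound let $c=(\lceil3k/\varepsilon\rceil+1)^k$, take $\gamma=\gamma(2k,c,k)$ from Lemma~\ref{lem:ramsey}, and put
\[
\eta=\min\{\gamma^k,\gamma/36\},\qquad D=6(k+1)/\gamma.
\]
In view of~\eqref{eqn:trivial} we may assume that $n\ge12k/\gamma$.
The operator $P^k$ multiplies the oscillation of a function by at most $\delta(P^k)$, so every nontrivial eigenvalue of $P$ has modulus at most $\eta^{1/k}\le\gamma$.

\emph{Step 1: a single path.}
Let $\pi$ be the stationary distribution and $p_l(x,y)=P^l(x,y)/\pi(y)$.
Take two conditioned copies with $m=\rho=\pi$.
By reversibility
\[
(Y_0,\ldots,Y_{2k})=(X_0^1,\ldots,X_{k-1}^1,Z,X_{k-1}^2,\ldots,X_0^2)
\]
is a stationary path of the chain, which we continue beyond time $2k$.
Reversibility also gives $K_{s,t}(x,x')=p_{2k-s-t}(x,x')$.
So for $1\le t\le k$ and $l=2(k-t)+1$,
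\begin{equation}\label{eqn:shift}
K_{t-1,t}=p_l(Y_{t-1},Y_{t-1+l}),\qquad K_{t,t-1}=p_l(Y_t,Y_{t+l}).
\end{equation}
The two terms in each maximum of~\eqref{eqn:R} are thus values of one function on two consecutive windows.

\emph{Step 2: the two terms are often close.}
Split $[1/n,n^2]$ into $\lceil3k/\varepsilon\rceil$ intervals whose endpoints have ratio at most $n^{\varepsilon/k}$, and regard the rest of the real line as one more class.
Color a window $(y_0,\ldots,y_{2k-1})$ by the classes of the $k$ numbers $p_l(y_0,y_l)$, $l=1,3,\ldots,2k-1$.
This uses at most $c$ colors.
By Lemma~\ref{lem:ramsey} and~\eqref{eqn:shift}, with probability at least $\gamma$ the numbers $K_{t-1,t}$ and $K_{t,t-1}$ lie in the same class for every $t=1,\ldots,k$.

\emph{Step 3: discarding exceptional paths.}
Fix $x,x'\in S$, and let $A=\{y:P^k(x,y)\ge\pi(y)/2\}$ and $A'=\{y:P^k(x',y)\ge\pi(y)/2\}$.
Every row of $P^k$ and of $P^{2k}$ is within $\eta$ of $\pi$ in total variation.
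Hence each of the events
\[
Y_0\notin A,\qquad Y_{2k}\notin A',\qquad K_{0,0}=p_{2k}(Y_0,Y_{2k})>2
\]
has probability at most $2\eta$.
Next, $p_l(Y_t,Y_{t+l})<1/n$ has probability at most $1/n$. So does $p_l(Y_t,Y_{t+l})>n^2$, since it forces $\pi(Y_{t+l})<n^{-2}$.
Finally let
\[
\sigma_t=\frac{K_{t,t-1}K_{t-1,t}}{K_{t,t}K_{t-1,t-1}}.
\]
By parts 1 and 3 of Lemma~\ref{lem:information}, each of the $k+1$ events $K_{k,k}>Dn$ and $\sigma_t>D$ has probability at most $1/D$.
All of these events together have probability at most $6\eta+2k/n+(k+1)/D\le\gamma/2$.

\emph{Step 4: the weight.}
With probability at least $\gamma/2$ the event of Step 2 occurs and none of the events of Step 3 does.
In that case
\[
\max\{K_{t,t-1},K_{t-1,t}\}^2\le n^{\varepsilon/k}K_{t,t-1}K_{t-1,t}\le n^{\varepsilon/k}D\,K_{t,t}K_{t-1,t-1}.
\]
When we substitute this in~\eqref{eqn:R} the intermediate terms cancel, and we are left with
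\[
R^{-2}\le n^\varepsilon D^kK_{0,0}K_{k,k}\le2D^{k+1}n^{1+\varepsilon}.
\]
By~\eqref{eqn:warm} and Lemma~\ref{lem:weight},
\[
M_{2k}(x,x')\ge\frac14\sum_{y\in A,\,y'\in A'}\pi(y)\pi(y')M_k(y,y')\ge\frac\gamma8\left(2D^{k+1}n^{1+\varepsilon}\right)^{-1/2},
\]
and~\eqref{eqn:restart} completes the proof.
\end{proof}
\end{theorem}

The theorem covers, for instance, simple random walk on any sequence of regular graphs whose nontrivial normalized eigenvalues have modulus at most $n^{-c}$, for a fixed $c>0$.

\section{Coupling without Reversibility}\label{sec:general}

For a general chain there is no shift that exchanges $K_{t,t-1}$ with $K_{t-1,t}$, and one of the two copies may learn about the endpoint ahead of the other at every step.
We get around this by comparing many copies.
Ramsey's theorem lets us order them so that, at each step, the leader of every pair lies on the same side.
The copies in the middle then learn little that is new, and this limits how lopsided a pair can be.

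\begin{theorem}\label{thm:general}
For every $k\ge2$ there is $C_k<\infty$ such that every kernel on $n$ states with $\delta(P^k)\le1/2$ satisfies
\[
\|W_{bc}\|_\infty\le C_k\,n^{1-1/(6\sqrt k)}.
\]
\begin{proof}
By~\eqref{eqn:trivial}, \eqref{eqn:restart}, \eqref{eqn:common} and Lemma~\ref{lem:weight}, it is enough to show that $\E R\ge c_kn^{-1+1/(6\sqrt k)}$ for some $c_k>0$, every $m$, and all $n$ that are large in terms of $k$.
Let $L=\lceil\sqrt k\rceil$.
We choose $\varepsilon>0$ small in terms of $k$, then the number of copies $N$ large in terms of $k,\varepsilon$, and then $n$ large.
We write $u\lesssim v$ if $u\le v+C\varepsilon\log n$ with $C$ depending only on $k$, and $u\approx v$ if in addition $v\lesssim u$.

\emph{Step 1: a homogeneous family.}
Call copy $i$ good if $h_0^i(Z)\le4$.
As in the proof of Theorem~\ref{thm:two} this has probability at least $1/4$, so with probability at least $1/7$ there are at least $N/8$ good copies.
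Let $H=-\log\rho(Z)$.
By Lemma~\ref{lem:information} and Markov's inequality, each of the inequalities
\[
H\le\log n,\qquad f(s)\le f(s')\ \text{ for } s\le s',\qquad f(s\vee s')+f(s\wedge s')\le f(s)+f(s')
\]
fails by more than $\varepsilon\log n$ with probability at most $n^{-\varepsilon}$, and their number does not depend on $n$.
So with probability at least $1/8$ none of them fails by that much and there are at least $N/8$ good copies.
We argue on this event.
With the notation $f(s\mid u)=f(s\vee u)-f(u)$, the last two inequalities give
\begin{equation}\label{eqn:diminishing}
0\lesssim f(s\mid v)\lesssim f(s\mid u)\qquad\text{whenever }u\le v.
\end{equation}

We have $f(-1,\ldots,-1)=0$, and $f(s)=H$ as soon as some $s_i=k$. Hence all values of $f$ lie in $[-\varepsilon\log n,(1+2\varepsilon)\log n]$.
For $i<j$ let $f_{ij}(s,t)$ be the value of $f$ on the vector with entries $s,t$ in positions $i,j$ and $-1$ elsewhere.
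Color the pair $i<j$ by the array of integers $\lfloor f_{ij}(s,t)/(\varepsilon\log n)\rfloor$, $-1\le s,t\le k$.
The number of colors depends only on $k,\varepsilon$.
By Ramsey's theorem, for large $N$ there are $2L+1$ good copies all of whose pairs have the same color.
We relabel them $-L,\ldots,L$ in order, so that $f_{ij}\approx F:=f_{01}$ for all $i<j$.
As copy $0$ is the first member of one pair and the second member of another,
\[
H_t:=F(t,-1)\approx F(-1,t).
\]
Here $H_k=H$. By goodness and~\eqref{eqn:diminishing}, $f(s)\approx0$ whenever $s$ observes only these copies, and only at time $0$.

\emph{Step 2: the weight of a pair.}
Define
\[
g_t=\min\{F(t,t-1),F(t-1,t)\}-F(t-1,t-1)\gtrsim0,\qquad G=\sum_{t=1}^kg_t.
\]
For the pair of copies $(0,1)$, equation~\eqref{eqn:f} gives $\log K_{s,t}\approx H_s+H_t-F(s,t)$.
So the weight $R_{01}$ of this pair satisfies
\begin{equation}\label{eqn:gain}
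-\log R_{01}=\log K_{0,0}+\sum_{t=1}^k\log\frac{\max\{K_{t,t-1},K_{t-1,t}\}}{K_{t-1,t-1}}\approx\sum_{t=1}^k(H_t-H_{t-1}-g_t)\approx H-G.
\end{equation}

\emph{Step 3: a lower bound on $G$.}
To pass from $(t-1,t-1)$ to $(t,t)$, advance first the copy that attains the minimum in $g_t$, and then the other one.
By~\eqref{eqn:diminishing} this gives $F(t,t)-F(t-1,t-1)\lesssim g_t+H_t-H_{t-1}$, and by summation
\begin{equation}\label{eqn:close}
F(t,t)-H_t\lesssim G\qquad\text{for }0\le t\le k.
\end{equation}
Next observe the following. If copy $i$, some copy to its left, and some copy to its right are all observed up to time at least $t-1$, then advancing copy $i$ to time $t$ increases $f$ by $\lesssim g_t$.
Indeed, in one of these two pairs copy $i$ has the position that attains the minimum in $g_t$, and~\eqref{eqn:diminishing} applies.

Let $v_t^j$ be the vector that equals $t$ on the copies $-j,\ldots,j$ and $-1$ elsewhere.
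Fix $1\le t\le k$ and $0\le j<L$, and write
\[
u=v_{t-1}^j,\qquad u^+=v_t^j,\qquad v=v_{t-1}^{j+1}.
\]
Let $b$ equal $t-1$ on the two copies $\pm L$ and $-1$ elsewhere.
By the observation, both $f(u^+\mid u\vee b)$ and $f(u^+\mid v)$ are $\lesssim(2j+1)g_t$.
By~\eqref{eqn:diminishing},
\[
f(b\mid u^+)\gtrsim f(b\mid u^+\vee v)\gtrsim f(b\mid v)-f(u^+\mid v).
\]
Inserting these bounds in the identity $f(u^+\mid u)=f(u^+\mid u\vee b)+f(b\mid u)-f(b\mid u^+)$, we get
\[
f(v_t^j)-f(v_{t-1}^j)\lesssim2(2j+1)g_t+f(b\mid v_{t-1}^j)-f(b\mid v_{t-1}^{j+1}).
\]
Now sum over $j=0,\ldots,L-1$.
The last two terms telescope to $f(b\mid v_{t-1}^0)$, which is $\lesssim2G$ by~\eqref{eqn:diminishing} and~\eqref{eqn:close}.
Then sum over $t$, and use $f(v_k^j)-f(v_0^j)\approx H$, to obtain
\[
LH\lesssim2L^2G+2kG,\qquad\text{and therefore}\qquad G\gtrsim\frac{H}{4\sqrt k+2}.
\]

Since $4\sqrt k+2<6\sqrt k$, for small $\varepsilon$ this and~\eqref{eqn:gain} give $R_{01}\ge n^{-1+1/(6\sqrt k)}$.
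So with probability at least $1/8$ some pair among the $N$ copies has at least this weight.
All pairs have the same law, hence $\E R\ge n^{-1+1/(6\sqrt k)}/(8N^2)$.
\end{proof}
\end{theorem}

\section{A Lower Bound for Bicausal Concentration of Measure}\label{sec:concentration}

Let $\mu$ now be the law of $(X_1,\ldots,X_N)$ for the chain started from $x_0$, and let $\varphi:S^N\to\mathbb R$ be $1$-Lipschitz for the Hamming distance.
\cite{moulos20} notes that
\begin{equation}\label{eqn:concentration}
\mu\left(\left|\varphi-\textstyle\int\varphi\,d\mu\right|\ge u\right)\le2\exp\left\{-\frac{2u^2}{N\|W_{bc}\|_\infty^2}\right\}.
\end{equation}
As a tail bound this can be very wasteful.
By~\cite{paulin15} the factor $\|W_{bc}\|_\infty^2$ may be replaced by nine times the mixing time.
On the chains of Example~\ref{ex:polarity} that is at most $18$, while $\|W_{bc}\|_\infty^2$ can exceed $n$.

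However,~\eqref{eqn:concentration} is a consequence of a bicausal inequality, and that inequality admits no improvement of this kind.
For a law $\nu$ on $S^N$, not necessarily Markovian, let $D(\nu\|\mu)$ be the relative entropy.
Let $W_{bc}(\nu,\mu)$ be the least expected Hamming distance over couplings in which, given the joint past, each process takes its next step according to its own conditional law.
By the duality of~\cite{bobkov99}, the bound~\eqref{eqn:concentration} follows from
\begin{equation}\label{eqn:transport}
W_{bc}(\nu,\mu)\le C\sqrt{\frac N2D(\nu\|\mu)}\qquad\text{for all }N\text{ and }\nu,
\end{equation}
with $C=\|W_{bc}\|_\infty$.
Bicausal inequalities of this type were studied by~\cite{backhoff17}, \cite{beiglbock25} and~\cite{park26}.
The first part of the next theorem is the argument of~\cite{marton96}, with the Bellman equation in place of one step contraction. The point of the theorem is its second part.

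\begin{theorem}\label{thm:transport}\hfill
\begin{enumerate}
\item For every kernel,~\eqref{eqn:transport} holds with $C=\|W_{bc}\|_\infty$.
\item For the kernel $P_\theta$ of Example~\ref{ex:polarity} and any $x_0$, it fails for every $C<\frac q{q+1}\|W_{bc}\|_\infty$.
\end{enumerate}
\begin{proof}
We construct $Y\sim\nu$ and $X\sim\mu$, with $Y_0=X_0=x_0$.
Given the past, draw $(\tilde Y_t,X_t)$ from a minimizer in~\eqref{eqn:bellman} at $(Y_{t-1},X_{t-1})$.
Then draw $Y_t$ with law $\nu(\cdot\mid Y_1,\ldots,Y_{t-1})$, maximally coupled with $\tilde Y_t$.
This coupling is bicausal, and
\[
\E W_{bc}(Y_t,X_t)\le\E W_{bc}(Y_{t-1},X_{t-1})-\Pr(Y_{t-1}\ne X_{t-1})+\|W_{bc}\|_\infty\Pr(Y_t\ne\tilde Y_t).
\]
Sum over $t$ and use $W_{bc}(y,x)\ge I\{y\ne x\}$ to get
\[
\sum_{t=1}^N\Pr(Y_t\ne X_t)\le\|W_{bc}\|_\infty\sum_{t=1}^N\Pr(Y_t\ne\tilde Y_t).
\]
By the inequalities of Pinsker and Jensen and the chain rule for relative entropy, the last sum is at most $\sqrt{ND(\nu\|\mu)/2}$. This proves part 1.

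For part 2 let $\psi:S\to\{-1,1\}$ depend only on the first coordinate and take each value on half of the states.
The first coordinate is uniform under every row of $P_\theta$, so for $\varepsilon\in(0,1)$ the formula $P'(x,y)=P_\theta(x,y)(1+\varepsilon\psi(y))$ defines a kernel.
Each row of $P'$ is at total variation distance $\varepsilon/2$ from the corresponding row of $P_\theta$.
If $\nu$ is the law of the $P'$ chain started from $x_0$, then $D(\nu\|\mu)=Nh(\varepsilon)$, where
\[
h(\varepsilon)=\tfrac12(1+\varepsilon)\log(1+\varepsilon)+\tfrac12(1-\varepsilon)\log(1-\varepsilon)=\varepsilon^2/2+O(\varepsilon^4).
\]
Take any bicausal coupling of $\nu$ and $\mu$, and let $d_t=\Pr(Y_t\ne X_t)$.
Equal states separate in the next step with conditional probability at least $\varepsilon/2$, and distinct states merge with conditional probability at most $\kappa+\varepsilon/2$. Hence
\[
d_{t+1}-d_t\ge\varepsilon/2-(\kappa+\varepsilon)d_t.
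\]
Summing over $0\le t<N$ gives $W_{bc}(\nu,\mu)\ge(N\varepsilon/2-1)/(\kappa+\varepsilon)$.
If~\eqref{eqn:transport} holds, then letting $N\to\infty$ and afterwards $\varepsilon\to0$ yields $C\ge1/\kappa$.
By Theorem~\ref{thm:example}, $1/\kappa\ge\frac q{q+1}\|W_{bc}\|_\infty$.
\end{proof}
\end{theorem}

As $q\to\infty$ with $\theta<1$ fixed, the best constant in~\eqref{eqn:transport} tends to $1/(1-\theta)=1/(1-\delta(P_\theta))$, which is Marton's constant, although $\|W\|_\infty<2$ for large $q$.
For $\theta=1$ it lies between $\sqrt n$ and $\sqrt n+1$.
So a proof of concentration that goes through~\eqref{eqn:transport} loses a factor of order $n$ in the variance proxy, already on a symmetric chain that mixes in two steps.

\begin{thebibliography}{99}

\bibitem[Alon and Feldheim(2014)]{alon14}
Alon, N. and Feldheim, O.~N. (2014).
A note on general sliding window processes.
\emph{Electron. Commun. Probab.}, 19.

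\bibitem[Backhoff et~al.(2017)]{backhoff17}
Backhoff, J., Beiglb\"ock, M., Lin, Y., and Zalashko, A. (2017).
Causal transport in discrete time and applications.
\emph{SIAM J. Optim.}, 27(4):2528--2562.

\bibitem[Beiglb\"ock and Zona(2025)]{beiglbock25}
Beiglb\"ock, M. and Zona, M. (2025).
Pinsker's inequality for adapted total variation.
arXiv:2506.22106.

\bibitem[Bobkov and G\"otze(1999)]{bobkov99}
Bobkov, S.~G. and G\"otze, F. (1999).
Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.}, 163(1):1--28.

\bibitem[Bou-Rabee et~al.(2026)]{bourabee26}
Bou-Rabee, N., Cox, S., and Schieven, R. (2026).
On couplings for kinetic Langevin diffusions.
arXiv:2605.31088.

\bibitem[Burdzy and Kendall(2000)]{burdzy00}
Burdzy, K. and Kendall, W.~S. (2000).
Efficient Markovian couplings: examples and counterexamples.
\emph{Ann. Appl. Probab.}, 10(2):362--409.

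\bibitem[Ceillier and Leuridan(2014)]{ceillier14}
Ceillier, G. and Leuridan, C. (2014).
Filtrations at the threshold of standardness.
\emph{Probab. Theory Related Fields}, 158:785--808.

\bibitem[Connor and Jacka(2008)]{connor08}
Connor, S.~B. and Jacka, S.~D. (2008).
Optimal co-adapted coupling for the symmetric random walk on the hypercube.
\emph{J. Appl. Probab.}, 45(3):703--713.

\bibitem[Erd\H{o}s et~al.(1966)]{erdos66}
Erd\H{o}s, P., R\'enyi, A., and S\'os, V.~T. (1966).
On a problem of graph theory.
\emph{Studia Sci. Math. Hungar.}, 1:215--235.

\bibitem[Griffeath(1975)]{griffeath1975}
Griffeath, D. (1975).
A maximal coupling for Markov chains.
\emph{Z. Wahrscheinlichkeitstheorie und Verw. Gebiete}, 31:95--106.

\bibitem[Kumar and Ramesh(2001)]{kumar01}
Kumar, V.~S.~A. and Ramesh, H. (2001).
Coupling vs.\ conductance for the Jerrum--Sinclair chain.
\emph{Random Structures Algorithms}, 18(1):1--17.

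\bibitem[Linial(1992)]{linial92}
Linial, N. (1992).
Locality in distributed graph algorithms.
\emph{SIAM J. Comput.}, 21(1):193--201.

\bibitem[Marton(1996)]{marton96}
Marton, K. (1996).
Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration.
\emph{Ann. Probab.}, 24(2):857--866.

\bibitem[Moulos(2020)]{moulos20}
Moulos, V. (2020).
Bicausal optimal transport for Markov chains via dynamic programming.
arXiv:2010.06831.

\bibitem[Naor(1991)]{naor91}
Naor, M. (1991).
A lower bound on probabilistic algorithms for distributive ring coloring.
\emph{SIAM J. Discrete Math.}, 4(3):409--412.

\bibitem[Park(2026)]{park26}
Park, J. (2026).
On a $T_1$ transport inequality for the adapted Wasserstein distance.
\emph{Electron. Commun. Probab.}, 31. arXiv:2507.19215.

\bibitem[Paulin(2015)]{paulin15}
Paulin, D. (2015).
Concentration inequalities for Markov chains by Marton couplings and spectral methods.
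\emph{Electron. J. Probab.}, 20, no.~79. See Corollary 2.11 and Remark 2.12 of arXiv:1212.2015.

\bibitem[Pitman(1976)]{pitman1976}
Pitman, J.~W. (1976).
On coupling of Markov chains.
\emph{Z. Wahrscheinlichkeitstheorie und Verw. Gebiete}, 35(4):315--322.

\end{thebibliography}

\end{document}
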